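# Local Constraints Force a Multiplicative Loss of Proportionality in Non-Binary Public Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much proportionality survives when public decisions are linked by implications with only local effects and all ballots are feasible. For $k$-restrictive constraints, Chingoma, Grandi and Novaro state that agreement-EJR can be met up to an additive loss of $k-1$, with any number of alternatives per issue. We show that for large $k$ no rule achieves this. On non-binary issues, at most an $O(\log k/\sqrt k)$ fraction of a group's share can be guaranteed, even with an additive loss sublinear in the number of issues. The exponent is optimal for the two-layer prerequisite constraints of our construction, where we guarantee an $\Omega(1/\sqrt k)$ fraction up to an additive $O(\log n)$ for $n$ voters. If $k$ counts the affected issues rather than the affected issue–alternative pairs, we determine the optimal factor for all implication constraints up to a constant: it lies between $1/k$ and $8/k$.

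## 1 Introduction

Picture a town that is deciding how to use its vacant plots. The sports clubs propose facilities that each need two particular plots, and the gardeners and the musicians have similar plans. For every proposal that is turned down, the town must also choose a fallback use for its funds. Each community is united behind its own proposals, but divided on the fallbacks for everybody else's.

This situation looks favourable to proportional representation, for two reasons: *(i)* every citizen's ideal plan is feasible, and *(ii)* the constraints are local, since reassigning a plot disturbs only a few proposals. One might expect the town to move towards a fair compromise in small steps, so that each community misses its share by at most one step.

Chingoma, Grandi and Novaro (2024) formalise point *(ii)* through *$k$-restrictive* constraints. Their main result on agreement-based extended justified representation (agreement-EJR) expresses this expectation. It states that, with feasible ballots, the axiom can be met up to an additive loss of $k-1$.

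We show that the loss is in fact multiplicative and that no constant fraction of the share can be guaranteed. In our construction, the proposals form a hypergraph in which small sets of plots support very few proposals. Any division of the plots therefore cancels almost all proposals of some community, and the fallbacks do little for a community that disagrees about them.

We also prove guarantees that match these impossibilities up to a constant or a logarithmic factor, in the cases shown in the first two rows of Table 1. Finally, we show that an additive guarantee does hold for groups with identical ballots.

After reviewing related work in Section 2, we set up the model in Section 3. Section 4 contains the impossibility results, Sections 5 and 6 the guarantees, and Section 7 the questions that remain.

## 2 Related Work

Justified representation originates in committee elections (Aziz et al., 2017). It was brought to binary public decisions by Freeman et al. (2020) and by Skowron and Górecki (2022). Without constraints, Chandak et al. (2024) show that Proportional Approval Voting (PAV) satisfies agreement-EJR, with shares rounded down, for any number of alternatives.

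Under constraints, Fain et al. (2018) approximate the core for matroids and matchings with constant additive losses. Mavrov et al. (2023) and Masařík et al. (2024) treat general constraints, with axioms in which the constraint may reduce what a group deserves.

Closest to us are Chingoma et al. (2024), whose model, axiom and constraint class we adopt. They state two guarantees for feasible ballots.

- Their rule Greedy MeCorA has additive loss $k-1$. Corollary 5 refutes this, and Example 1 locates a step of the proof that fails.
- A local-search version of PAV achieves the factor $2/(k+1)$ with additive loss $k-1$. Our results are consistent with this statement. Its proof treats deviations as disjoint blocks of $k$ commonly supported decisions, which they need not be, so we prove a slightly weaker bound independently.

Their impossibility result for agreement-EJR concerns the exact axiom. We know of no earlier multiplicative impossibility for $k$-restrictive constraints with feasible ballots.

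Several of our tools are standard. Lemma 2 is the usual union bound for expanders and dispersers (Hoory et al., 2006; Radhakrishnan and Ta-Shma, 2000). Section 5 combines local-search PAV (Aziz et al., 2018), a smoothed objective as in Fain et al. (2018), and the counting used for $k$-exchange systems (Feldman et al., 2011). Section 6 selects disjoint groups as in the Greedy Cohesive Rule (Peters et al., 2021).

| Constraints | Guaranteed factor | Factors that fail linearly |
|---|---|---|
| $k$-issue-restrictive | $1/k$, additive loss $k+1$ (Thm. 7) | $\alpha>8/k$ (Thm. 4) |
| $k$-restrictive prerequisite | $1/(32\sqrt k)$, additive loss $O(\log n)$ (Thm. 9) | $\alpha>42\log_2k/\sqrt k$ (Thm. 3) |
| $k$-restrictive | $1/k$, additive loss $k+1$ (Thm. 7) | $\alpha>42\log_2k/\sqrt k$ (Thm. 3) |

*Table 1: Our bounds for agreement-EJR, with feasible ballots and no limit on the number of alternatives.*

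## 3 The Model

There is a set $N$ of $n$ voters and a set $\mathcal I$ of $m$ issues. Each issue $x$ has a finite domain $D_x$ of at least two alternatives. A *literal* is a pair $(x,d)$ with $d\in D_x$. An *outcome* $w$ chooses some $w_x\in D_x$ for every issue $x$.

A constraint is given by a set of implications $(x,d)\to(y,d')$, each requiring that $w_y=d'$ whenever $w_x=d$. The outcomes satisfying all implications are *feasible* and form the set $\mathcal C$. Throughout the paper, every voter $i$ casts a **feasible** ballot $b_i\in\mathcal C$. Her *satisfaction* $u_i(w)$ is the number of issues on which $b_i$ and $w$ coincide. We write $w[S\leftarrow b]$ for the outcome that follows $b$ on $S\subseteq\mathcal I$ and follows $w$ elsewhere.

### 3.1 Proportionality via Agreement

A non-empty group $N'\subseteq N$ is *$T$-agreeing* if its members vote identically on every issue in $T$. Its *share* is then
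$$\operatorname{sh}(N',T)=|T|\cdot|N'|/n .$$
Let $b$ be the ballot of any member. A non-empty set $S\subseteq T$ is a *deviation* of the group from $w$ if $b$ differs from $w$ on every issue in $S$ and $w[S\leftarrow b]\in\mathcal C$.

**Definition 1** (Chingoma et al., 2024). Let $\alpha\in(0,1]$ and $\beta\ge0$. An outcome $w\in\mathcal C$ provides *$\alpha$-agrEJR-$\beta$* if every $T$-agreeing group $N'$ that has a deviation of size at most $\operatorname{sh}(N',T)$ contains a voter $i$ with
$$u_i(w)\ge\alpha\cdot\operatorname{sh}(N',T)-\beta .$$

Our guarantees hold for all agreeing groups, whether or not they have a deviation. Our impossibilities take the following form.

**Definition 2.** A factor $\alpha\in(0,1]$ *fails linearly* on a class of constraints if there are $n$ and $c>0$ with the following property. For arbitrarily large $m$, some instance with $n$ voters, $m$ issues and a constraint in the class has no outcome that provides $\alpha$-agrEJR-$cm$.

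Such a factor cannot be rescued by any additive term that is sublinear in $m$, however this term depends on $k$ and $n$.

### 3.2 Restrictive Constraints

For $w\in\mathcal C$, the *outcome implication graph* $G_w$ of Chingoma et al. has the literals as its vertices. An implication $(x,d)\to(y,d')$ contributes:

- the *forward* edge from $(x,d)$ to $(y,d')$, if $w_y\ne d'$;
- a *backward* edge from $(y,c')$ to $(x,c)$ for all $c'\ne d'$ and $c\neq d$, if $w_x=d$.

Let $R_w(\ell)$ be the set of literals reachable from the literal $\ell$, including $\ell$ itself.

**Definition 3.** Let $k\geq2$. A constraint is *$k$-restrictive* if $|R_w(\ell)|\le k$ for every $w\in\mathcal C$ and every literal $\ell$. It is *$k$-issue-restrictive* if the literals in each such set $R_w(\ell)$ involve at most $k$ issues.

The first notion is the formal definition of Chingoma et al., except that they require the bound $k$ to be attained at every $w$. Corollary 5 covers that requirement. The second notion follows their explanation of $k$ as the number of issues affected by a change. Every $k$-restrictive constraint is $k$-issue-restrictive. The two notions differ substantially on large domains, so we treat both.

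**Definition 4.** In a *prerequisite constraint*, the issues are divided into *sites* and *projects*. Each project $p$ has one alternative $\star$ and $q_p\ge1$ further alternatives, called *fallbacks*. Every implication has the form $(p,\star)\to(v,d)$, where $p$ is a project and $v$ is a site. We call $(v,d)$ a *prerequisite* of $(p,\star)$.

Thus carrying out a project needs certain decisions on sites, whereas a fallback needs nothing.

## 4 Impossibility via Sparse Hypergraphs

Let $H=(V,E)$ be a hypergraph, possibly with repeated edges, in which every edge has $r$ vertices and every vertex lies in $\Delta$ edges. We write $E[U]$ for the edges contained in $U\subseteq V$.

**Definition 5.** For integers $g\ge2$ and $q\ge1$, the instance $\mathcal E(H,g,q)$ has the following issues:

- a site $v$ with domain $[g]$, for each $v\in V$;
- one further site $z$ with domain $[g]$, which occurs in no implication;
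- a project $p_{j,e}$ with domain $\{\star\}\cup[q]$, for each $j\in[g]$ and $e\in E$.

The implications are $(p_{j,e},\star)\to(v,j)$ for all $v\in e$.

There are $gq$ voters $(j,c)\in[g]\times[q]$, and those with first coordinate $j$ form *bloc $j$*. Voter $(j,c)$ votes $j$ on all sites, $\star$ on the projects $p_{j,e}$ of her own bloc, and $c$ on all other projects.

This is a prerequisite constraint, and all ballots are feasible.

**Example 1.** Let $H$ be a cycle of length $M$, let $g=q=2$, and let $w$ be the ballot of voter $(1,1)$. Bloc 2 agrees on $2M+1$ issues and loses all of them. Yet its only deviation is $\{z\}$. Any other change in its favour needs a site in $V$, and hence fallbacks for two projects of bloc 1, on which its members disagree.

The analysis of Greedy MeCorA asserts that such a group has about $|T|/k$ deviations. Here the constraint is 11-restrictive for every $M$, by the next lemma. △

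**Lemma 1.** *The instance $\mathcal E(H,g,q)$ has the following properties.*

1. *Every set $R_w(\ell)$ contains at most $1+r+r\Delta q$ literals, involving at most $1+r+r\Delta$ issues.*
2. *Let $w\in\mathcal C$ and let $0\le h<q$ be an integer. There is a $T$-agreeing group of $q-h$ voters, with $|T|=|V|+|E|+1$, that has the deviation $\{z\}$. Moreover, for some $U\subseteq V$ with $|U|\le|V|/(g-1)$, every member $i$ satisfies*
$$u_i(w)\le|U|+|E[U]|+\frac{(g-1)|E|}{h+1}.$$

*Proof.* (1) Fallback literals and literals on $z$ have no outgoing edges. A literal on $v\in V$ points only to the fallbacks of projects that involve $v$ and are set to $\star$ in $w$. By feasibility, these projects have the form $p_{w_v,e}$ with $v\in e$, so there are at most $\Delta$ of them. A literal $(p,\star)$ points only to site literals, and to at most $r$ of them. Both bounds follow.

(2) Among the $g-1$ blocs $j\neq w_z$, choose one for which $U=\{v\in V:w_v=j\}$ has size at most $|V|/(g-1)$. Let $T$ consist of all sites and the projects of bloc $j$. Every non-empty subgroup of this bloc is $T$-agreeing and has the deviation $\{z\}$.

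Voter $(j,c)$ agrees with $w$ on $|U|$ sites. She agrees with it on at most $|E[U]|$ projects of her own bloc, because $p_{j,e}$ can be set to $\star$ only if $e\subseteq U$. Her remaining satisfaction is the number $x_c$ of projects of other blocs that $w$ sets to $c$.

We have $\sum_cx_c\le(g-1)|E|$. After discarding the $h$ voters with the largest values $x_c$, each remaining voter therefore has $x_c\le(g-1)|E|/(h+1)$. ∎

Since $m\le g|T|$, the group in Lemma 1 has share at least $m/(g^2q)$. For fixed $g$ and $q$ and large $m$, its deviation $\{z\}$ is therefore small enough for Definition 1. To prove that $\alpha$ fails linearly, it thus suffices to fix $g$, $q$ and some $\rho<\alpha$, and to find arbitrarily large $H$ for which all members of this group get at most $\rho$ times its share. We next construct the hypergraphs.

**Lemma 2.**

1. *Fix an integer $\Delta\geq1$ and $\delta\in(0,1)$. For every sufficiently large integer $s$, there are arbitrarily large $\Delta$-regular multigraphs with $|E[U]|\le(1+\delta)|V|/s$ whenever $|U|\le|V|/s$.*
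2. *Fix positive integers $L$ and $r$ with $2^r\ge6L$. There are arbitrarily large $r$-uniform, $rL$-regular hypergraphs with $|E[U]|\le|V|$ whenever $|U|\le|V|/2$.*

*Proof.* Let $V$ consist of $r$ disjoint parts $V_1,\dots,V_r$ of size $\nu$, and put $M=r\nu$. For $l\in[\Delta]$ and $j\in[r]$, draw independent uniform bijections $\pi_{l,j}:[\nu]\to V_j$. The edges are the $\Delta\nu$ sets $\{\pi_{l,1}(x),\dots,\pi_{l,r}(x)\}$ for $l\in[\Delta]$ and $x\in[\nu]$. Every vertex has degree $\Delta$.

Fix a set $U$ of size $\sigma M$, and let $\sigma_j=|U\cap V_j|/\nu$. The bijection $\pi_{l,j}$ maps $y$ given points into $U$ with probability at most $\sigma_j^y$. Hence $a$ given edges all lie in $U$ with probability at most $(\prod_j\sigma_j)^a$, which is at most $\sigma^{ra}$ by the AM–GM inequality. Using $\binom xa\le(3x/a)^a$, the probability that some set of size $\sigma M$ contains at least $a$ edges is at most
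$$\binom{M}{\sigma M}\left(\frac{3\Delta\nu\sigma^r}{a}\right)^a.\tag{1}$$
If (1) is below 1, then some hypergraph has fewer than $a$ edges inside every set of size at most $\sigma M$.

For the first claim, take $r=2$, $\sigma=1/s$ and $\nu$ a multiple of $s$. Put $\mu=M/s$ and $a=\lceil(1+\delta)\mu\rceil$. For $s>3\Delta/2$, expression (1) is at most
$$\left[3s\left(\frac{3\Delta}{2s}\right)^{1+\delta}\right]^{\mu},$$
which is below 1 for large $s$.

For the second claim, take $\Delta=rL$, $\sigma=1/2$, $a=M$ and $\nu$ even. Then (1) is less than $2^M(3L2^{-r})^M\le1$. ∎

We can now prove the main impossibility. We have not optimised its constant.

**Theorem 3.** *Every factor $\alpha>42\log_2k/\sqrt k$ fails linearly on $k$-restrictive prerequisite constraints.*

*Proof.* Put $L=\lfloor\sqrt k/(2\log_2k)\rfloor$ and $r=\lceil\log_2(6L)\rceil$. As $\alpha\le1$, we have $L\ge21$. Hence $k\ge4L^2\ge12L$, and so $r\le\log_2k$.

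Take $H$ from Lemma 2(2), with $M$ vertices and thus $LM$ edges, and consider $\mathcal E(H,3,2L)$. By Lemma 1, every set $R_w(\ell)$ has size at most
$$1+r+2r^2L^2\le1+\log_2k+k/2\le k .$$

Given $w\in\mathcal C$, apply Lemma 1 with $h=L$. The resulting group contains one sixth of the voters, so its share is at least $(L+1)M/6$. Each member has satisfaction at most
$$\frac M2+M+\frac{2LM}{L+1}\le\frac{7M}{2}.$$
The ratio of satisfaction to share is therefore at most $21/(L+1)<42\log_2k/\sqrt k<\alpha$. ∎

If $k$ counts issues, additional fallbacks no longer increase $k$. We can then afford many blocs, and obtain a stronger bound.

**Theorem 4.** *For $k\ge9$, every factor $\alpha>8/k$ fails linearly on $k$-issue-restrictive prerequisite constraints.*

*Proof.* Let $\Delta=\lfloor(k-3)/2\rfloor$, so that $3+2\Delta\le k$ and $4/(\Delta+2)\le8/k$. Choose a small $\delta>0$, and then a large $s$, such that Lemma 2(1) applies and
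$$\rho=\frac4{\Delta+2}\cdot\frac{1+\delta}{1-\delta}\cdot\frac{s+1}s<\alpha .$$
Put $h=\lceil s^2\Delta/\delta\rceil$ and $q=\lceil h/\delta\rceil$. Take $H$ from Lemma 2(1), with $M$ vertices and $\Delta M/2$ edges. By Lemma 1, the constraint of $\mathcal E(H,s+1,q)$ is $k$-issue-restrictive.

Given $w\in\mathcal C$, each member of the group from Lemma 1 has satisfaction at most
$$\frac Ms+\frac{(1+\delta)M}s+\frac{s\Delta M}{2(h+1)}\le\frac{2(1+\delta)M}s .$$
The share of this group is at least
$$\frac{q-h}{(s+1)q}\left(M+\frac{\Delta M}2\right)\ge\frac{(1-\delta)(\Delta+2)M}{2(s+1)} .$$
The ratio of the two bounds is $\rho$. ∎

**Corollary 5.** *Every factor $\alpha>42\log_2k/\sqrt k$ also fails linearly on constraints that satisfy $\max_\ell|R_w(\ell)|=k$ for every $w\in\mathcal C$. In particular, for $k\ge2^{20}$, no rule provides $1$-agrEJR-$(k-1)$ on all such instances with feasible ballots.*

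*Proof.* To the instances of Theorem 3, add binary issues $y_1,\dots,y_k$ with the implications $(y_j,1)\to(y_{j+1},1)$, where indices are taken modulo $k$. Everybody votes 0 on these issues.

A feasible outcome gives all $y_j$ the same value, and the $k$ opposite literals form a cycle in $G_w$. So the maximum is exactly $k$. Each satisfaction rises by at most $k$, while the violating group keeps its set $T$ and its deviation. Finally, $42\log_2k<\sqrt k$ for $k\ge2^{20}$. ∎

## 5 Proportionality via Local Search

We now show that Theorem 4 is tight up to a factor of 8, for arbitrary implications. We first describe how an outcome can be moved towards a ballot.

Let $w,b\in\mathcal C$, and let $Z$ be the set of issues on which they differ. For $x,y\in Z$, draw an arc from $x$ to $y$ if one of the implications is
$$(x,b_x)\to(y,b_y)\qquad\text{or}\qquad(y,w_y)\to(x,w_x).$$
For $t\in Z$, let $S_t$ be the set of issues reachable from $t$, including $t$. We call $w[S_t\leftarrow b]$ the *step towards $b$ at $t$*.

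**Lemma 6.** *Every step is feasible. If the constraint is $k$-issue-restrictive, then $|S_t|\le k$ for all $t\in Z$, and every issue lies in $S_t$ for at most $k$ issues $t$.*

*Proof.* Let $w'=w[S_t\leftarrow b]$, and consider an implication $(x,d)\to(y,d')$ with $w'_x=d$.

If $x\in S_t$, then $d=b_x$ and hence $d'=b_y$. Either $y\notin Z$, or there is an arc from $x$ to $y$. In both cases $w'_y=d'$.

If $x\notin S_t$, then $d=w_x$ and hence $d'=w_y$. Suppose that $y\in S_t$. Then $b_y\ne d'$, so $b_x\neq d$ and $x\in Z$. This gives an arc from $y$ to $x$, contradicting $x\notin S_t$. Thus $w'_y=d'$ again.

An arc from $x$ to $y$ yields an edge from $(x,b_x)$ to $(y,b_y)$ in $G_w$. It also yields an edge from $(y,w_y)$ to $(x,w_x)$ in $G_b$. So $y\in S_t$ implies both $(y,b_y)\in R_w(t,b_t)$ and $(t,w_t)\in R_b(y,w_y)$, which gives the two bounds. ∎

**Definition 6** (Shifted LS-PAV). Define the score
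$$\Phi(w)=\sum_{i\in N}\sum_{j=1}^{u_i(w)}\frac1{j+k-1}.$$
Start from any ballot. While some step towards some ballot raises $\Phi$ by at least $n/m^2$, take such a step.

**Theorem 7.** *For $k$-issue-restrictive constraints and feasible ballots, Shifted LS-PAV runs in polynomial time and provides $\frac1k$-agrEJR-$(k+1)$.*

*Proof.* Since $0\le\Phi\le n(1+\ln m)$, there are $O(m^2\log m)$ iterations. Each inspects at most $nm$ steps, and these can be computed from the implications by graph search.

Let $w$ be the output. Suppose that a $T$-agreeing group $N'$ misses the bound, and let $u=\max_{i\in N'}u_i(w)$. Then
$$|T||N'|>kn(u+k+1),$$
and in particular $u+k<|T|\le m$. Let $b$ be a member's ballot. Let $T_0$ be the set of issues in $T$ on which $b$ and $w$ coincide, and let $T_1=T\setminus T_0$, which is non-empty. Write $A_i$ for the set of issues on which $b_i$ and $w$ coincide, and read $0/0$ as $0$.

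Consider the step towards $b$ at $t\in T_1$, counting losses first and gains afterwards. Voter $i$ loses $|S_t\cap A_i|\le k$ agreements. Each lost term of $\Phi$ has index $j\ge|A_i|-k+1$, so it is at most $1/|A_i|$. Each member of $N'$ then gains the issue $t$, which adds at least $1/(u+k)$.

The sets $S_t$ avoid $T_0$, and by Lemma 6 they cover each issue at most $k$ times. So the changes in $\Phi$, summed over $t\in T_1$, are at least
$$\frac{|T_1||N'|}{u+k}-k\sum_{i\in N}\frac{|A_i\setminus T_0|}{|A_i|}.$$
Every summand is at most 1. For $i\in N'$ we have $T_0\subseteq A_i$, so the summand is at most $1-|T_0|/(u+k)$. The whole expression is therefore at least
$$\frac{|T||N'|}{u+k}-kn>\frac{kn}{u+k}>\frac nm .$$
Some step thus raises $\Phi$ by more than $n/m^2$, contradicting termination. ∎

The same steps show that a multiplicative loss needs disagreement inside a group. The proof borrows from Greedy MeCorA the idea of capping what each group may acquire.

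**Proposition 8.** *For $k$-issue-restrictive constraints and feasible ballots, there is a feasible outcome in which every group $N'$ of voters with identical ballots has satisfaction greater than $m|N'|/n-k$.*

*Proof.* It suffices to consider the maximal classes of identical ballots. Start from any ballot, with all issues unowned. We maintain that each class $X$ owns at most $m|X|/n$ issues and agrees with the current outcome on them.

Suppose that a class $X$ with ballot $b$ owns at most $m|X|/n-k$ issues. Then some issue $t$ is unowned. If the outcome already agrees with $b$ on $t$, give $t$ to $X$. Otherwise, take the step towards $b$ at $t$ and transfer all of $S_t$ to $X$.

By Lemma 6, feasibility and the invariant are preserved. The number of owned issues increases each time, so the process ends, and it ends with the required outcome. ∎

## 6 Proportionality via Fallbacks

When $k$ counts literals, a decision that cancels many projects must cancel mostly projects with few fallbacks. Its supporters then do well from randomly chosen fallbacks. For prerequisite constraints, this observation matches Theorem 3 up to a logarithmic factor.

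**Theorem 9.** *For $k$-restrictive prerequisite constraints and feasible ballots, some outcome provides $\frac1{32\sqrt k}$-agrEJR-$(\lceil\ln(3n)\rceil+1)$.*

*Proof.* Put $\lambda=\ln(3n)$. For each voter $i$, let
$$f_i=\sum_{p\,:\,b_{i,p}\ne\star}\frac1{q_p},$$
where $p$ ranges over the projects. For a non-empty group $X$, let $T(X)$ be the set of all issues on which it is unanimous, and define its *target* as
$$\tau(X)=\left\lfloor\frac{\operatorname{sh}(X,T(X))}{8\sqrt k}\right\rfloor .$$
Call $X$ *needy* if $\tau(X)\ge\lambda$ and $f_i\le\tau(X)$ for all $i\in X$.

**Selecting groups.** As long as possible, select a needy group with the largest target among those disjoint from the groups already selected. Every needy group then meets a selected group whose target is at least its own.

Number the selected groups $X_1,\dots,X_g$ so that the sets $T_j=T(X_j)$ have non-decreasing size, and write $\tau_j=\tau(X_j)$. As the groups are disjoint,
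$$2\sqrt k\sum_{h\le j}\tau_h\le\frac{|T_j|}4\qquad\text{for every }j.\tag{2}$$

**Reserving projects.** Independently for each project, *reserve* it with probability $1/2$ and draw a uniform fallback for it.

A sum $Y$ of independent indicators with mean $\mu$ satisfies $\mathbb E[\exp(-Y)]\le\exp(-\mu/2)$. Markov's inequality then gives $\Pr[Y\le\mu/2-\lambda]\le1/(3n)$. By a union bound over at most $2n$ such sums, we can fix a realisation in which:

- (a) every voter $i$ agrees with the drawn fallback on at least $f_i/4-\lambda$ reserved projects;
- (b) every $T_j$ contains at least $|T_j|/4-\lambda$ issues that are not reserved.

**Serving the selected groups.** For $j=1,\dots,g$, we construct a set $K_j$ of exactly $\tau_j$ literals with these properties:

- all members of $X_j$ support every literal in $K_j$;
- $K_j$ contains the prerequisites of its literals and involves no reserved project;
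- no literal in $K_j$ *clashes* with a literal in an earlier set $K_h$, that is, chooses a different alternative on the same issue.

Let $b$ be the ballot of a member of $X_j$. For $h<j$, say that $K_h$ *blocks* $t\in T_j$ if $(t,b_t)$ or one of its prerequisites clashes with a literal in $K_h$. At most $\tau_h$ issues are blocked because $(t,b_t)$ itself clashes. Let $B$ be the set of the other issues blocked by $K_h$.

Each $p\in B$ is a project with $b_p=\star$ that has a prerequisite $(v,d)$, where $(v,d')\in K_h$ for some $d'\neq d$. This has two consequences. First, $G_b$ has edges from $(v,d')$ to all $q_p$ fallbacks of $p$. Since the constraint is $k$-restrictive,
$$\sum_{p\in B}q_p\le k\tau_h .$$
Second, any $i\in X_h$ votes $d'$ on $v$, so her feasible ballot does not have $\star$ on $p$. Since $X_h$ is needy,
$$\sum_{p\in B}\frac1{q_p}\le f_i\le\tau_h .$$
By the Cauchy–Schwarz inequality, $|B|\le\sqrt k\,\tau_h$. So $K_h$ blocks at most $2\sqrt k\,\tau_h$ issues of $T_j$.

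By (b) and (2), the number of issues in $T_j$ that are neither reserved nor blocked is at least
$$\frac{|T_j|}4-\lambda-2\sqrt k\sum_{h<j}\tau_h\ \ge\ 2\sqrt k\,\tau_j-\lambda\ \ge\ \tau_j .$$
List the literals $(t,b_t)$ on these issues, each preceded by its prerequisites. Let $K_j$ consist of the first $\tau_j$ distinct literals in the list. All members of $X_j$ support the prerequisites, because their ballots are feasible. Prerequisites concern sites, which are never reserved. Hence $K_j$ has all the required properties.

**The outcome.** Adopt all literals in $K_1\cup\dots\cup K_g$. Give every other project its drawn fallback, and decide the remaining sites arbitrarily. This outcome is feasible, since each adopted $\star$ comes with its prerequisites.

Now let $N'$ be any $T$-agreeing group, and let $\tau=\tau(N')$. We claim that some member has satisfaction at least $\tau/4-\lambda$.

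- If $N'$ is needy, some member lies in a group $X_j$ with $\tau_j\ge\tau$, and she supports all of $K_j$.
- If $\tau<\lambda$, the claim is trivial.
- Otherwise, some member has $f_i>\tau$, and (a) applies.

Since $T\subseteq T(N')$, we have $\tau\ge\operatorname{sh}(N',T)/(8\sqrt k)-1$. The theorem follows. ∎

## 7 Conclusion

Feasible ballots and local implications do not suffice for agreement-EJR up to an additive loss, or even up to a constant factor, once issues have many alternatives. When $k$ counts affected issues, the optimal factor is $\Theta(1/k)$. Under that reading, the factor $2/(k+1)$ stated by Chingoma et al. for local search cannot be improved by more than a factor of about four. When $k$ counts affected literals, as in their formal definition, the optimal factor is $O(\log k/\sqrt k)$. For prerequisite constraints this is tight up to the logarithm, given an additive loss of $O(\log n)$.

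We have not determined the exponent for general $k$-restrictive constraints, where our bounds are $1/k$ and $O(\log k/\sqrt k)$. The proof of Theorem 9 uses the fact that a fallback can always be adopted without further consequences, and this fails in general. Also open are the exact constant between $1$ and $8$ in the issue-counting case, and the smallest domain size at which a multiplicative loss occurs.
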